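# Learning principal components beyond Gaussian data: a classification of smooth, odd, increasing activations in shallow autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear autoencoders have no bad local minima on any dataset, whereas the theory of non-linear autoencoders rests largely on Gaussian inputs. We determine when this assumption can be dropped, for shallow, bias-free autoencoders with a smooth, odd, increasing, non-linear activation $g$, trained in continuous time on the population loss. If $g^{-1}(y)=\alpha y+\beta y^p$ with $\alpha,\beta>0$ and $p\ge3$ odd, the truncated learning rule of Refinetti and Goldt finds the ordered principal components from almost every initialisation. This holds at every width up to the input dimension, for every smooth, rapidly decaying input density with distinct leading eigenvalues. Every other activation in the class, including tanh and erf, is trapped above the PCA error on some such density from an open set of initial weights. With ordinary gradient flow and at least two neurons, such traps exist for every activation in the class.

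## 1 Introduction

A shallow autoencoder with $K$ hidden neurons and a linear output layer reconstructs its inputs inside a $K$-dimensional subspace. Its error is therefore at least that of rank-$K$ principal component analysis (PCA), whatever its activation function (Eckart & Young, 1936; Bourlard & Kamp, 1988). For a linear activation, Baldi & Hornik (1989) showed that every local minimum attains this bound. Their theorem is distribution-free, since the loss sees only the covariance of the data. Later work studied the gradient flow (Bah et al., 2022) and the recovery of individual components (Oftadeh et al., 2020; Bao et al., 2020), building on the rule of Sanger (1989).

Refinetti & Goldt (2022) asked whether non-linear autoencoders reach the PCA error too. For Gaussian inputs they found that sigmoidal networks do so by shrinking the encoder and growing the decoder, with an exponent close to $1/6$, until the network is effectively linear. They also proposed a truncated, Sanger-type rule to recover the components one by one. Their analysis combines statistical physics with simulations, and their experiments on images suggest that its conclusions hold well beyond Gaussian data.

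The rigorous results we know of need a specific input law. Nguyen (2021) treated wide, weight-tied autoencoders on Gaussian data. Shevchenko et al. (2023) proved global convergence for isotropic Gaussian inputs and a normalised encoder. Tinaz et al. (2026) trained two ReLU neurons on a linear target with Gaussian inputs. Kögler et al. (2024) and Mendes et al. (2026) showed, in particular data models, that constrained non-linear autoencoders respond to non-Gaussian structure.

There are reasons to doubt that a distribution-free theory exists. With arbitrary labels, a single neuron can have exponentially many local minima (Auer et al., 1996), and even weak non-linearities create bad minima (Yun et al., 2019). Guarantees for one neuron under general inputs typically require a target that the neuron can represent (Yehudai & Shamir, 2020). Here the target is linear, the neuron is not, and the optimum lies at infinity. Gradient flows can diverge in such problems (Kranz et al., 2025), and local minima at infinity are common in neural networks (Martinelli et al., 2025).

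We show that a distribution-free theory exists for exactly one family of activations in the class of Section 2. Our contributions are the following.

1. We classify the activations for which the truncated and the vanilla flow reach the PCA error on all admissible inputs (Section 3.1).
2. For these activations we prove that the truncated flow learns the ordered principal components from almost every initialisation, and we compute the growth of the weights (Section 3.2).
3. In all remaining cases we construct stable traps, which can be arbitrarily worse than PCA (Section 3.3).
4. We show that the same mechanism determines the fixed points of ReLU autoencoders with trained biases (Section 4).

## 2 Setup

**Architecture.** Given $x\in\mathbb R^D$, an autoencoder with $K\le D$ neurons outputs
$$
\hat x=\sum_{k=1}^K f_k(x),\qquad f_k(x)=v_k\,g(\lambda_k),\qquad \lambda_k=w_k\cdot x, \tag{1}
$$
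with untied weights $v_k,w_k\in\mathbb R^D$. Its error is $\mathsf{pmse}=\mathbb E|x-\hat x|^2$. We write $\mathcal G$ for the class of odd, non-linear $C^\infty$ functions with $g'>0$ and with $g',g''$ bounded. It contains tanh, erf and arctan.

**Data model.** We consider centred inputs with a Schwartz density, that is, a smooth density which decays with all its derivatives faster than every power. This covers the spiked model
$$
x=\mathbf A c+\sqrt\sigma\,\xi,\qquad \xi\sim\mathcal N(0,I),\quad \sigma>0, \tag{2}
$$
for *every* centred latent law $c$ with finite moments, independent of $\xi$. In particular it covers any centred finite dataset with arbitrarily weak Gaussian noise added.

**Spectral properties of the inputs.** The covariance $\Omega=\mathbb E\,xx^\top$ has eigenvalues $\rho_1\ge\dots\ge\rho_D>0$ and unit eigenvectors $\Gamma_1,\dots,\Gamma_D$. Set $\rho_{D+1}=0$. An input law as above is *admissible* if $\rho_1>\dots>\rho_K>\rho_{K+1}$. The PCA error is $\mathsf{pmse}^*=\sum_{i>K}\rho_i$.

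**Training.** We study the small-learning-rate limit of online SGD at fixed $D$, without weight decay:
$$
\dot v_k=\eta_V\,\mathbb E\big[\Delta^k g(\lambda_k)\big],\qquad 
\dot w_k=\eta_W\,\mathbb E\big[(v_k\cdot\Delta^k)\,g'(\lambda_k)\,x\big], \tag{3}
$$
with $\eta_V,\eta_W>0$ fixed. The *vanilla* flow uses $\Delta^k=x-\hat x$. The *truncated* flow of Refinetti & Goldt (2022) uses $\Delta^k=x-\sum_{l\le k}f_l$. In both, all weights are trained simultaneously. The two coincide for $K=1$.

We call a flow *universal at width $K$* if $\mathsf{pmse}\to\mathsf{pmse}^*$ for every $D\ge K$, every admissible input law and Lebesgue-almost every initialisation.

## 3 Results

### 3.1 Exactly one family of activations is universal

**Theorem 1.** *Let $g\in\mathcal G$ and $K\ge1$. The truncated flow is universal at width $K$ if and only if*
$$
g^{-1}(y)=\alpha y+\beta y^p\qquad\text{for some }\alpha,\beta>0\text{ and some odd integer }p\ge3. \tag{4}
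$$
*The vanilla flow is universal if and only if (4) holds and $K=1$.*

Theorem 1 follows from Theorems 2 and 3 below.

Write $g_p$ for the inverse of $y+y^p$. These functions are S-shaped, grow like $|\lambda|^{1/p}$, and converge pointwise to the hard tanh as $p\to\infty$. They are the proximal maps of $y^{p+1}/(p+1)$; see Combettes & Pesquet (2020) for activations viewed as proximal maps.

To see why they are special, consider one neuron with decoder $v$. Its ideal activity is $y=v\cdot x/|v|^2$, which is linear in the input. For $0<s\le1$, define $\hat y_s$ by
$$
\hat y_s+s\,\hat y_s^{\,p}=(1-s)\,y+s\,\lambda .
$$
As $s$ decreases from $1$ to $0$, the value $\hat y_s$ moves monotonically from $g_p(\lambda)$ to $y$, *on every single input*. The right-hand side is linear in $x$, and the factor $s$ on the left can be absorbed by rescaling the weights. Hence $v\hat y_s$ is again a $g_p$-neuron, and we have a descent path that does not depend on the data. Its infinitesimal form is the identity
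$$
p\,\lambda\,g_p'-g_p=(p-1)\,g_p\,g_p' . \tag{5}
$$
Conversely, whenever $g$, $\lambda g'$ and $gg'$ are linearly independent, a suitable dataset can pin the neuron in place.

### 3.2 The truncated rule learns the exact principal components

Rescaling the weights, the inputs and time reduces (4) to the case $g=g_p$, $\eta_V=\eta_W=1$ (Appendix A).

**Theorem 2.** *Let $g=g_p$ with $p\ge3$ odd, let $\eta_V=\eta_W=1$, and let the input law be admissible. For almost every initialisation of the truncated flow and every $k\le K$,*
$$
f_k\longrightarrow(\Gamma_k\cdot x)\,\Gamma_k\quad\text{in }L^2 .
$$
*The vectors $v_k/|v_k|$ and $|v_k|\,w_k$ converge to the same limit $\pm\Gamma_k$, and*
$$
|v_k(t)|\sim\big(2p(p-1)\,\kappa_k\,t\big)^{1/(2p)},\qquad 
\kappa_k=\min_{b\in\mathbb R^D}\mathbb E\big((\Gamma_k\cdot x)^p-b\cdot x\big)^2>0 .
$$

The initial weights need not be small or balanced. For $p=3$ the exponent is $1/6$, the value that Refinetti and Goldt found for erf.

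**Proof: a sketch.** Neuron $k$ follows the gradient of a loss whose target moves as its predecessors learn. Identity (5) shows that the neuron either falls silent or enters the linear regime, so it cannot remain useful and non-linear. Silence and the wrong eigenvectors are saddles, but they can lie at infinity, where the usual avoidance theorems (Lee et al., 2016) do not apply. We introduce a weight-dependent norm in which all these saddles are uniformly unstable, and use invariant cones to show that they attract a null set. Finally, a successful neuron travels a finite distance in function space, which lets the induction continue. The details are in Appendix A.

### 3.3 Stable traps in all other cases

**Theorem 3.** *Let $g\in\mathcal G$ and $0<\delta<1$. Each of the following outcomes occurs from a non-empty open set of initial weights, for some admissible law of the form (2) with bounded, symmetric $c$.*

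*(a) Suppose that (4) fails, and let $K\ge1$. Under the truncated flow, the first neuron converges to finite weights, and $\liminf\mathsf{pmse}>\mathsf{pmse}^*$. The projection of its limiting decoder direction $u$ on $\operatorname{span}(\Gamma_1,\dots,\Gamma_K)$ has norm at most $\delta$. If $\inf g'=0$, we can also arrange that $u^\top\Omega u\le\delta\rho_K$.*

*(b) Let $K\ge2$. The vanilla flow converges to a non-degenerate local minimum with $\mathsf{pmse}\ge\mathsf{pmse}^*/\delta$.*

*(c) Let $K\ge2$ and $\inf g'=0$. The vanilla flow converges to a non-degenerate local minimum whose explained variance satisfies $\operatorname{tr}\Omega-\mathsf{pmse}\le\delta\,(\rho_1+\dots+\rho_K)$.*

The condition $\inf g'=0$ holds for every bounded sigmoid and for every $g_p$.

The construction (Appendix B) places the data close to a surface on which one coordinate equals $\sum_k g(\lambda_k)$. The neurons reproduce this coordinate almost perfectly, and any attempt to encode a second one spoils the fit.

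Truncation was introduced to fix the order of the components. Theorems 2 and 3 show that for $g_p$ it also removes traps that defeat the vanilla flow.

## 4 Representation learning on realistic data

**ReLU autoencoders with biases.** ReLU is not in $\mathcal G$, but it obeys a relation of the same kind as (5), namely $\lambda g'=gg'$. Consider neurons $f_k=v_k\max(0,w_k\cdot x+b_k)+c_k$, where the parameters of neuron $k$ follow the negative gradient of $\frac12\mathbb E|\Delta^k|^2$ with the truncated residual.

**Proposition 4.** *Let $x$ be centred, with a compactly supported density. At every fixed point where no $f_k$ is almost surely constant, all pre-activations are almost surely non-negative, and $f_k=(u_k\cdot x)u_k$ for orthonormal eigenvectors $u_k$ of $\Omega$. If each neuron is also at a local minimum of its own loss, the corresponding eigenvalues are $\rho_1,\dots,\rho_K$, in this order.*

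The proof is in Appendix C. At such fixed points the biases have pushed the entire dataset into the linear region, whatever its shape. This agrees with the growth of the biases seen by Refinetti and Goldt, although their model has no output bias. Proposition 4 makes no claim about convergence.

**Relation to the Gaussian equivalence.** In Theorem 2 the learnt features depend only on the covariance, and the exponent does not depend on the data at all. Higher moments enter the stated asymptotics through $\kappa_k$ alone. For tanh and erf, Theorem 3 rules out such a theorem. Their success on natural images must therefore rely on properties of those images or of the initialisation.

**Limitations.** Our statements concern continuous time and fixed dimension. The traps are worst-case constructions. They are reached with positive probability from a Gaussian initialisation, but we do not bound that probability. We also do not classify activations that are non-odd, non-smooth or used with biases.

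## A Global convergence of the truncated flow

**Normalisation.** If (4) holds, then $g(\lambda)=a\,g_p(b\lambda)$ for some $a,b>0$. The substitution $x=c\,x'$, $v'=av/c$, $w'=bc\,w$ gives the flow for $g_p$ with rates $a^2\eta_V$ and $b^2c^4\eta_W$. We choose $c$ to make these equal and rescale time. From now on $g=g_p$ and both rates are $1$.

**Notation.** Put $q=1-1/p$ and $\langle z\rangle=(1+|z|^2)^{1/2}$, and let $\|\cdot\|_2$ be the $L^2$ norm under the input law. Positive constants $c,C$ may depend on the data and on the trajectory, but not on time. The symbol $\asymp$ denotes two-sided bounds with such constants.

We have $|g(\lambda)|\asymp|\lambda|\langle\lambda\rangle^{-q}$ and $c\langle\lambda\rangle^{-q}\le g'(\lambda)\le1$. Therefore
$$
\gamma(w):=\mathbb E\,g(w\cdot x)^2\asymp|w|^2\langle w\rangle^{-2q},\qquad g'(w\cdot x)\ge c\,\langle w\rangle^{-q}\langle x\rangle^{-1}. \tag{A.1}
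$$

For $s\ge0$, let $G(\lambda,s)$ solve $G+sG^p=\lambda$, so that $R\,g(\lambda/R)=G(\lambda,R^{1-p})$. Then
$$
G':=\partial_\lambda G=(1+psG^{p-1})^{-1},\qquad \partial_sG=-G^pG' .
$$
Every derivative of $G$ is thus bounded by a polynomial in $|\lambda|$, uniformly for $s\in[0,1]$. For a neuron with $v\ne0$ we write
$$
R=|v|,\quad u=v/R,\quad z=Rw,\quad \epsilon=1/R,\quad s=\epsilon^{p-1},\qquad\text{so that}\quad f=u\,G(z\cdot x,s).
$$

### A.1 One neuron with a moving target

Say that neuron $l$ *settles* if

- $(u_l,z_l)\to\pm(\Gamma_l,\Gamma_l)$,
- $R_l^{2p}/t\to2p(p-1)\kappa_l$, and
- the curve $(u_l,z_l,\epsilon_l)$ has finite length on some interval $[t_0,\infty)$.

Here $\kappa_l>0$ because the inputs have a density.

Fix trajectories of neurons $1,\dots,k-1$ that settle. They do not depend on neuron $k$. We will show that neuron $k$ settles for almost all of its initial weights. Theorem 2 then follows by induction and Fubini's theorem.

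Drop the index $k$ and write $\theta=(v,w)$. Let $\Pi$ be the orthogonal projector on $\operatorname{span}(\Gamma_k,\dots,\Gamma_D)$, and let $A=\Pi\Omega$. For large $t$, the target of the neuron is
$$
\chi_t:=x-\sum_{l<k}f_l=B_tx+n_t,\qquad B_t=I-\sum_{l<k}u_lz_l^\top\to\Pi,\qquad n_t=\sum_{l<k}u_l\,s_l\,G(z_l\cdot x,s_l)^p . \tag{A.2}
$$
Since the predecessors settle, $\|n_t\|_2=O(t^{-q/2})$ and $\int_0^\infty\|\dot\chi_t\|_2\,dt<\infty$. Moreover, the $x$-derivatives of $\chi_t-\Pi x$ of order at most two are $o(1)\langle x\rangle^N$ for some fixed $N$.

Define
$$
L_t(\theta)=\tfrac12\|f\|_2^2-\mathbb E[\chi_t\cdot f],\qquad L(\theta)=\tfrac12\|f\|_2^2-\mathbb E[\Pi x\cdot f].
$$
Then $\dot\theta=-\nabla L_t(\theta)$, and
$$
\tfrac{d}{dt}L_t(\theta)=-|\dot\theta|^2-\mathbb E[\dot\chi_t\cdot f].
$$
Since $\|f\|_2\le L_t+C$, Gronwall's inequality shows that the solution is global and that
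$$
\sup_t\|f\|_2\le C_0,\qquad \int_0^\infty|\dot\theta|^2dt<\infty,\qquad |\theta|^2=o(t),\qquad L(\theta(t))\to\ell \tag{A.3}
$$
for some $C_0$ and $\ell$. The third statement follows from the second by Cauchy–Schwarz.

### A.2 A norm adapted to large weights

Let $\mathcal S=\{\theta:\|f\|_2\le C_0\}$. By (A.1), a point of $\mathcal S$ satisfies $|v||w|\le C$ if $|w|\le1$, and $|v||w|^{1/p}\le C$ if $|w|\ge1$. Define
$$
\|(\delta v,\delta w)\|_\theta^2=\frac{|\delta v|^2}{\sigma_v^2}+\frac{|\delta w|^2}{\sigma_w^2},\qquad \sigma_v=\frac{\langle v\rangle}{\langle w\rangle^{1/p}},\quad \sigma_w=\frac{\langle w\rangle}{\langle v\rangle},\qquad \mu(\theta)=\langle\theta\rangle^{-2}.
$$
Write $\|\cdot\|_\theta^*$ for the dual norm. We have $\mu|\delta|^2\le\|\delta\|_\theta^2$. The norms at $\theta$ and at $\theta+\delta$ are comparable when $\|\delta\|_\theta\le\frac14$.

**Lemma A.1.** *Uniformly in $\theta\in\mathcal S$, the following hold.*

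*(i) On the ball $\|\delta\|_\theta\le\frac14$, the derivatives of $L$ of order at most three are bounded with respect to $\|\cdot\|_\theta$. Those of $L_t-L$ of order at most two tend to zero as $t\to\infty$.*

*(ii) For a sufficiently large constant $M$, we have $\delta^\top\nabla^2L(\theta)\,\delta+M\mu|\delta|^2\asymp\|\delta\|_\theta^2$.*

*Proof.* (i) Suppose first that $|w|\le1$, and put $R_0=\langle v\rangle$. At a point $(v',w')$ of the ball,
$$
f=X\,G(Y\cdot x,R_0^{1-p}),\qquad X=v'/R_0,\quad Y=R_0w' .
$$
Both $X$ and $Y$ are bounded, while $\sigma_v\asymp R_0$ and $\sigma_w\asymp1/R_0$. The claim follows from the bounds on $G$.

Now let $|w|\ge1$. In the ball, $|\delta w|\le|w|/2$. With $T=I+w\,\delta w^\top/|w|^2$, a change of variables gives
$$
\int\psi(x)\,h\big((w+\delta w)\cdot x\big)\,dx=\frac1{\det T}\int\psi(T^{-1}x)\,h(w\cdot x)\,dx .
$$
Derivatives with respect to $\delta w/|w|$ now fall only on $\psi$ and $\det T$. Take $\psi$ to be the input density times $1$, $\Pi x$ or $\chi_t-\Pi x$. The scaled derivatives of $\gamma$, of $\mathbb E[\Pi x\,g]$ and of $\mathbb E[(\chi_t-\Pi x)g]$ are then $O(|w|^{2/p})$, $O(|w|^{1/p})$ and $o(1)|w|^{1/p}$, respectively. Since $|v|+\sigma_v\le C|w|^{-1/p}$ and $\sigma_w\le\sqrt2|w|$, the claim follows.

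(ii) The upper bound follows from (i), and the lower bound is clear on bounded sets. If $|v|$ is large, the scaled $ww$ block of the Hessian is $\Omega+o(1)$, and $\mu\sigma_v^2\asymp1$. If $|w|$ is large, the scaled $vv$ block is $\sigma_v^2\gamma I\asymp I$, and $\mu\sigma_w^2\asymp1$. In both cases one diagonal block is uniformly positive and all blocks are bounded. Adding a large multiple of the identity to the other diagonal block makes the form uniformly positive. ∎

**Lemma A.2.** *Fix $\Lambda>0$. As $t\to\infty$, the $\|\cdot\|_{\theta(t)}$-diameter of the trajectory over the window $[t,t+\Lambda/\mu(\theta(t))]$ tends to zero. Moreover, $\|\nabla L(\theta(t))\|^*_{\theta(t)}\to0$ and $\|f\|_2^2\to a:=-2\ell$.*

*Proof.* By (A.3), the Euclidean displacement in the window is $o(\mu^{-1/2})$, so $\mu$ changes by a factor $1+o(1)$. The window also contains a time at which $|\dot\theta|^2=o(\mu)$. At the corresponding point $\theta_*$, we have $\|\nabla L\|^*_{\theta_*}=o(1)$.

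Let $\theta_*+\delta$ be another point of the trajectory in the window, with $\|\delta\|_{\theta_*}\le\frac14$. Since $L(\theta(t))$ converges and $\mu|\delta|^2=o(1)$, Taylor's formula and Lemma A.1 give
$$
c\|\delta\|_{\theta_*}^2-C\|\delta\|_{\theta_*}^3\le o(1).
$$
By continuity, $\|\delta\|_{\theta_*}=o(1)$ throughout the window. The gradient bound then follows from Lemma A.1(i).

Finally, $\|(v,0)\|_\theta$ is bounded on $\mathcal S$. Hence $v\cdot\nabla_vL=\|f\|_2^2-\mathbb E[\Pi x\cdot f]$ tends to zero, which gives $\|f\|_2^2\to-2\ell$. ∎

### A.3 An active neuron enters the linear regime

This step uses (5). The quantity $Q$ below is a weighted version of the layer imbalance that is conserved in homogeneous networks (Du et al., 2018).

**Lemma A.3.** *If $a>0$, then $w\to0$ and $|v|\to\infty$.*

*Proof.* For large $t$ we have $v\ne0$. Put $r=u\cdot\chi_t-|v|\,g(\lambda)$ and $Q=p|w|^2-|v|^2$. By (3),
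$$
v\cdot\dot v=|v|\,\mathbb E[rg],\qquad \dot w=|v|\,\mathbb E[rg'x].
$$
Using (5) and then $|v|g=u\cdot\chi_t-r$, we get
$$
\frac{\dot Q}{2(p-1)}=|v|\,\mathbb E[rg'g]=\frac{B_t^\top u\cdot\dot w}{|v|}+\mathbb E[g'r\,u\cdot n_t]-\mathbb E[g'r^2]
\le\frac{C|\dot w|}{|v|}+\frac12\|n_t\|_2^2-\frac12\mathbb E[g'r^2]. \tag{A.4}
$$

Fix $w_0>0$ and consider large times at which $|w|\ge w_0$. Since $\|f\|_2\asymp1$, we have $|v|\asymp|w|^{-1/p}$ at these times.

The functions $|w|^{-1/p}g(w\cdot x)$ with $|w|\ge w_0$, together with their limits $(\hat w\cdot x)^{1/p}$ for $|\hat w|=1$, form a compact subset of $L^2$. None of them is almost surely linear, because the density is positive on an open set. Their distance from the linear functions, in $L^2$ with weight $\langle x\rangle^{-1}$, is therefore bounded below. Since $n_t\to0$, it follows that $\mathbb E[r^2/\langle x\rangle]\ge c$, and (A.1) gives $\mathbb E[g'r^2]\ge c|w|^{-q}$.

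By (A.3), $\|n_t\|_2^2=O(t^{-q})=o(|w|^{-q})$. So (A.4) becomes
$$
\dot Q\le C|w|^{1/p}|\dot w|-c|w|^{-q}\le C'|w|^{1+1/p}|\dot w|^2 . \tag{A.5}
$$

If $Q\ge1$, then $|w|\ge p^{-1/2}$, $|v|\le C$ and $Q\asymp|w|^2$. In that case $\frac d{dt}\log Q\le C|\dot w|^2$, which is integrable. Thus $Q$ is bounded above, and so $w$ is bounded.

For any $w_0$, the points with $|w|\ge w_0$ now lie in a bounded set, where $|\dot Q|\le C|\dot\theta|$. The first inequality in (A.5) then forces $|\dot\theta|\ge c$ there. By (A.3), the part of the trajectory with $|w|\ge w_0$ has finite duration and finite length. Hence $|w|\le2w_0$ eventually. So $w\to0$, and $a>0$ forces $|v|\to\infty$. ∎

### A.4 Every wrong limit is a uniform saddle

Let $h_1\le\dots\le h_{2D}$ be the eigenvalues of $\nabla^2L(\theta(t))$, and let $m=\#\{i\ge k:\rho_i>a\}$.

**Lemma A.4.** *Either $R\to\infty$ and $(u,z)\to\pm(\Gamma_k,\Gamma_k)$, or $m\ge1$ and*
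$$
\limsup_{t\to\infty}h_m/\mu<0\le\liminf_{t\to\infty}h_{m+1}/\mu . \tag{A.6}
$$

*Proof.* Every sequence of times tending to infinity has a subsequence of one of three types. By Lemma A.3, the second and third types require $a=0$, in which case $m=D-k+1$.

*Type 1: $|v|\to\infty$, and $(u,z)$ converges.* In the scaled variables, the loss converges locally in $C^2$ to
$$
\tfrac12|X|^2\,Y^\top\Omega Y-X^\top AY .
$$
By Lemma A.2, the limit $(u,z)$ is a critical point of this function. Hence $z=\Pi u$ and $Au=au$. Minimising over $Y$ leaves $-X^\top AX/(2|X|^2)$. Its Hessian at $u$, which is the Schur complement of the $YY$ block, equals $aI-A$. This matrix has exactly $m$ negative eigenvalues.

*Type 2: $|w|\to\infty$.* Since $f\to0$, we have $v/\sigma_v\to0$. The matrix $\sigma_v\sigma_w\,\mathbb E[g'xx^\top]$ is bounded below by (A.1), and bounded above by the change of variables in Lemma A.1. Along a subsequence it converges to some $N\succ0$, and $\sigma_v^2\gamma\to\bar\gamma>0$. The scaled Hessian converges to
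$$
\begin{pmatrix}\bar\gamma I&-\Pi N\\-N\Pi&0\end{pmatrix}.
$$
The Schur complement of the first block is $-N\Pi N/\bar\gamma$, which has exactly $m$ negative eigenvalues.

In both types, fix $\vartheta>0$. The number of $h_i$ below $-\vartheta\mu$ is the negative index of $\nabla^2L+\vartheta\mu I$. In scaled variables, the shift adds $o(1)$ to the eliminated positive block and $\vartheta+o(1)$ to the other block. So for every sufficiently small $\vartheta$, this number is eventually $m$.

*Type 3: $\theta$ converges.* The limit is a critical point of $L$ with $f=0$, so $v=0$ or $w=0$. The Hessian is, respectively,
$$
\begin{pmatrix}\gamma I&-\Pi\,\mathbb E[g'xx^\top]\\-\mathbb E[g'xx^\top]\,\Pi&0\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}0&-A\\-A&|v|^2\Omega\end{pmatrix}.
$$
Each splits into $2\times2$ blocks, by a singular value decomposition or in the eigenbasis of $\Omega$. Each has exactly $\operatorname{rank}\Pi=m$ negative eigenvalues.

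This proves (A.6) when $m\ge1$. If $m=0$, then $a>0$ and only type 1 occurs. So $a$ is an eigenvalue of $A$, and it must be $\rho_k$. This eigenvalue is simple, so the only limit points of $(u,z)$ are $\pm(\Gamma_k,\Gamma_k)$. Continuity fixes the sign. ∎

### A.5 Almost every trajectory avoids the saddles

We adapt the invariant-cone argument behind the Hadamard–Perron theorem (Katok & Hasselblatt, 1995) to trajectories that need not converge or stay bounded.

**Lemma A.5.** *The initial weights that lead to the second alternative of Lemma A.4 form a null set.*

*Proof.* Fix such a trajectory $\theta$. Let $\tilde\theta=\theta+\delta$ be a second trajectory with the same target. We will choose a large $\Lambda$, then a small $\eta$, then a large integer $T$.

*Coordinates on a window.* Put $t_0=T$ and $t_{j+1}=t_j+\Lambda/\mu(\theta(t_j))$. On $[t_j,t_{j+1}]$, freeze $\mu$ and $H_j=\nabla^2L(\theta(t_j))$. Let $\phi_i$ be orthonormal eigenvectors of $H_j$, with eigenvalues $h_i$. By (A.6), for large $T$,
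$$
h_i\le-c_0\mu\quad(i\le m),\qquad h_i\ge-\eta\mu\quad(i>m),
$$
where $c_0>0$ does not depend on $\Lambda$ or $\eta$. Set
$$
\omega_i=|h_i|+\mu,\qquad y_i=\sqrt{\omega_i}\;\phi_i\cdot\delta,\qquad U=\max_{i\le m}|y_i|,\qquad S=\max_{i>m}|y_i| .
$$
Lemma A.1(ii) gives $\max(U,S)\asymp\|\delta\|_\theta$.

We have $\dot\delta=-\big(\int_0^1\nabla^2L_t(\theta+\tau\delta)\,d\tau\big)\delta$. While $\|\delta\|_\theta\le\eta$, Lemmas A.1 and A.2 show that this matrix differs from $H_j$ by a form of $\|\cdot\|_\theta$-norm at most $C\eta$. Therefore
$$
|\dot y_i+h_iy_i|\le C\eta\,\omega_i\max(U,S). \tag{A.7}
$$

*Changing windows.* Denote the quantities of the next window by primes. The change of coordinates has entries $\sqrt{\omega_i'/\omega_l}\;\phi_i'\cdot\phi_l$. This matrix and its inverse are bounded in the $\ell^\infty$ operator norm by a constant $C_1\ge1$ that does not depend on $\Lambda$ or $\eta$. In addition,
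$$
(h_i'-h_l)\,\phi_i'\cdot\phi_l=\phi_i'^\top(H_{j+1}-H_j)\,\phi_l=O(\eta)\sqrt{\omega_i'\omega_l}.
$$
If exactly one of $i,l$ is at most $m$, then $|h_i'-h_l|\ge c\,\omega_i'$, so the corresponding entry is $O(\eta)$. For small $\eta$ it follows that
$$
U'\ge U/C_1-C_1S,\qquad S'\le C_1S+C\eta U .
$$
Put $\vartheta=1/(8C_1^2)$. If $S\le\vartheta U$ and $\eta$ is small, then $S'\le U'$ and $U'\ge U/(2C_1)$.

*Growth within a window.* For small $\eta$, (A.7) gives, at almost every time,
$$
\dot U\ge\tfrac12c_0\mu\,U\quad\text{while }S\le U,\qquad \dot S\le\tfrac14c_0\mu\,S\quad\text{while }\vartheta U\le S\le U .
$$
Choose $\Lambda$ with $e^{-c_0\Lambda/4}\le\vartheta$ and $e^{c_0\Lambda/2}\ge4C_1$. A window that starts with $S\le U$ then ends with $S\le\vartheta U$. The next window starts with $S\le U$ again, and with $U$ at least doubled.

*Escape.* Suppose that $0<\|\delta(T)\|_\theta<\eta$ and $S<U$ at time $T$. Then $\|\delta\|_\theta$ reaches $\eta$ at a finite time, with $S\le U$. At that time, let $i\le m$ be an index with $|y_i|=U$. We have
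$$
\omega_i^{-1/2}\big|\phi_i\cdot\big(\nabla L(\tilde\theta)-\nabla L(\theta)\big)\big|\ge\big(|h_i|/\omega_i-C\eta\big)U\ge c\eta .
$$
The scaled gradient along $\theta$ tends to zero. So there is a rational $\varepsilon>0$, the same for all large $T$, such that $\|\nabla L(\tilde\theta)\|^*_{\tilde\theta}>\varepsilon$ at this time.

*Conclusion.* Let $E_{\varepsilon,T}$ be the closed set of initial weights whose trajectories satisfy $\|\nabla L\|^*\le\varepsilon$ for all $t\ge T$. By Lemma A.2, $\theta(0)\in E_{\varepsilon,T}$ for large $T$. We have just shown that the time-$T$ image of $E_{\varepsilon,T}$ misses an open cone with vertex $\theta(T)$, near that vertex. The time-$T$ map is a local diffeomorphism, so $\theta(0)$ is not a density point of $E_{\varepsilon,T}$.

By Lebesgue's density theorem, the points of $E_{\varepsilon,T}$ that are not density points form a null set. There are countably many pairs $(\varepsilon,T)$. ∎

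### A.6 The long-time dynamics

**Lemma A.6.** *If $R\to\infty$ and $(u,z)\to\pm(\Gamma_k,\Gamma_k)$, the neuron settles.*

*Proof.* Write $G=G(z\cdot x,s)$ and $r=u\cdot\chi_t-G$. The flow reads
$$
R\dot R=\mathbb E[rG],\qquad \dot u=\epsilon^2Y,\qquad \dot z=\epsilon^{-2}Z,
$$
where
$$
Y=(I-uu^\top)\,\mathbb E[\chi_tG],\qquad Z=\mathbb E[rG'x]+\epsilon^4z\,\mathbb E[rG].
$$

*The radial equation.* Since $G-(z\cdot x)G'=(p-1)sG^pG'$, we have
$$
(1+\epsilon^4|z|^2)\,R\dot R=z\cdot Z+(p-1)\,s\,\mathbb E[rG'G^p].
$$
Let $\psi$ be $G^p$ minus its projection on the linear functions, for the inner product weighted by $G'$. Then $\mathbb E[G'\psi^2]\to\kappa_k$. By (A.2), $r=(B_t^\top u-z)\cdot x+sG^p+u\cdot n_t$. Hence
$$
\mathbb E[rG'G^p]=s\,\mathbb E[G'\psi^2]+\mathbb E[G'\psi\;u\cdot n_t]+O\big(|\mathbb E[rG'x]|\big).
$$
Here $\|u\cdot n_t\|_2=o(t^{-q/2})$, because $u\cdot u_l\to0$ for $l<k$. Also $|\mathbb E[rG'x]|\le|Z|+C\epsilon^4|R\dot R|$. We obtain
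$$
R\dot R=\big((p-1)\kappa_k+o(1)\big)s^2+o\big(s\,t^{-q/2}\big)+O(|Z|). \tag{A.8}
$$

For large $t$, the first two terms have a negative sum only if $s\le t^{-q/2}$, that is, if $\epsilon\le t^{-1/(2p)}$. Since $\dot\epsilon=-\epsilon^3R\dot R$, the positive part of $\dot\epsilon$ is at most $C|Z|+t^{-1-1/(2p)}$. As $\epsilon$ is bounded,
$$
\int_{t_0}^t|\dot\epsilon|\le C+C\int_{t_0}^t|Z| . \tag{A.9}
$$

*Finite length.* Put $\tilde Y=Y+(I-uu^\top)\Pi Z$, which is orthogonal to $u$. Both $Z$ and $\tilde Y$ are smooth functions of $(u,z,\epsilon)$ and of the earlier variables $\zeta=(u_l,z_l,\epsilon_l)_{l<k}$. At $\epsilon=0$ and $\zeta=\zeta(\infty)$, they equal
$$
Z=\Omega(\Pi u-z),\qquad \tilde Y=(I-uu^\top)Au .
$$
Along the trajectory, therefore, $\partial_zZ\to-\Omega$ and $\partial_z\tilde Y\to0$. On $\Gamma_k^\perp$, the derivative $\partial_u\tilde Y$ tends to $A-\rho_kI$, which is negative definite there. For almost all large $t$,
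$$
\begin{aligned}
\tfrac d{dt}|Z|&\le-c\,\epsilon^{-2}|Z|+C\epsilon^2|\tilde Y|+C(|\dot\epsilon|+|\dot\zeta|),\\
\tfrac d{dt}|\tilde Y|&\le-c\,\epsilon^2|\tilde Y|+o(1)\,\epsilon^{-2}|Z|+C(|\dot\epsilon|+|\dot\zeta|).
\end{aligned}
$$
Add a large multiple of the second line to the first, integrate, and insert (A.9). The term $C\int|Z|$ is absorbed because $\epsilon\to0$. This gives
$$
\int_{t_0}^\infty\big(\epsilon^{-2}|Z|+\epsilon^2|\tilde Y|\big)\,dt<\infty .
$$
Together with (A.9), it shows that $(u,z,\epsilon)$ has finite length.

*The rate.* Put $X=R^{2p}$ and multiply (A.8) by $2pR^{2p-2}$. Using $R^{p-1}t^{-q/2}=(X/t)^{q/2}\le1+X/t$, we find
$$
\dot X=2p(p-1)\kappa_k+o(1)+X\,\big(o(1/t)+O(\epsilon^2|Z|)\big).
$$
The function $\epsilon^2|Z|$ is integrable, so variation of constants yields $X/t\to2p(p-1)\kappa_k$. ∎

By Lemmas A.4–A.6, neuron $k$ settles from almost all initial weights. This completes the induction and proves Theorem 2.

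## B Construction of the traps

### B.1 An independence criterion

**Lemma B.1.** *Let $g\in\mathcal G$, and put $y=\sum_{k\le K}g(\lambda_k)$ on $\mathbb R^K$. The functions*
$$
g(\lambda_k),\qquad g'(\lambda_k)\,\lambda_l,\qquad g'(\lambda_k)\,y\qquad(1\le k,l\le K)
$$
*are linearly independent unless $K=1$ and (4) holds.*

*Proof.* Let $K=1$, and let $ag+b\lambda g'+cgg'=0$ be a non-trivial relation. The inverse $\varphi=g^{-1}$ then satisfies $ay\varphi'+b\varphi+cy=0$. If $a=0$, then $g$ is linear, which is excluded. Otherwise, for $y>0$,
$$
\varphi=\alpha y+\beta y^p\quad(p\ne1)\qquad\text{or}\qquad\varphi=\alpha y+\beta y\log y,
$$
with $\beta\ne0$. Since $\varphi$ is smooth and odd near $0$, only the first form is possible, with $p\ge3$ an odd integer. Then $\alpha=\varphi'(0)>0$. Since $\varphi$ takes arbitrarily large values, $\beta>0$. This is (4).

Now let $K\ge2$, and consider a relation with coefficients $a_k,b_{kl},c_k$. After expanding $y$, each term is odd in exactly one variable and even in the others. The terms that are odd in $\lambda_l$ give
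$$
a_l\,g(\lambda_l)+\sum_kg'(\lambda_k)\big(b_{kl}\lambda_l+c_k\,g(\lambda_l)\big)=0 .
$$
Vary $\lambda_k$ for some $k\neq l$. Since $g'$ is not constant, $b_{kl}\lambda_l+c_kg(\lambda_l)\equiv0$, and hence $b_{kl}=c_k=0$.

What remains is $a_lg+b_{ll}\lambda g'=0$. If this relation were non-trivial, $g$ would be a power on $\lambda>0$. It would then be linear, because $0<g'(0)<\infty$. ∎

### B.2 A non-degenerate local minimum

Assume that the functions in Lemma B.1 are independent. They are finitely many, so they are already independent on some cube $[-\lambda_0,\lambda_0]^K$. Enlarge $\lambda_0$ so that $g'$ is not constant on $[-\lambda_0,\lambda_0]$.

Let $\nu$ be a symmetric, compactly supported law whose support contains this interval. With $\lambda\sim\nu$, put
$$
\gamma=\mathbb E\,g^2,\qquad m_1=\mathbb E\,g',\qquad 
J=\begin{cases}\mathbb E\,g'^2,&K=1,\\ \operatorname{Var}g',&K\ge2,\end{cases}\qquad 
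\rho_*=\frac{\gamma J}{m_1^2}>0 .
$$
We will use two facts about $\rho_*$.

- If $K=1$, then $\rho_*>\gamma$, by the strict Cauchy–Schwarz inequality.
- If $\inf g'=0$, then $\rho_*/\gamma$ can be made arbitrarily large. Give mass $\eta$ to the uniform law on $[-\lambda_0,\lambda_0]$, and the rest to two opposite points where $g'\le\eta$. Then $m_1\le C\eta$ and $\mathbb E\,g'^2\ge c\eta$.

Draw $\lambda_1,\dots,\lambda_K$ independently from $\nu$. Let $\zeta_1,\dots,\zeta_n$ be bounded symmetric variables, independent of each other and of $\lambda$, with variances $\tau_i\in(0,\rho_*)$. The input is
$$
x=(y,\ \varepsilon\lambda,\ \zeta)\in\mathbb R^{1+K+n},\qquad y=\sum_kg(\lambda_k).
$$

Parametrise each pre-activation by its coefficients on $(y,\lambda,\zeta)$. For $\varepsilon>0$ this is an invertible linear change of the encoder weights. In these coordinates the loss $\frac12\mathsf{pmse}$ is smooth in $\varepsilon$, including at $\varepsilon=0$.

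At $\varepsilon=0$, let neuron $k$ have pre-activation $\lambda_k$ and decoder $(1,0,0)$. The residual is $(0,0,\zeta)$. It is orthogonal to every decoder and uncorrelated with every $g(\lambda_k)$, so this is a critical point.

Perturb decoder $k$ by $(a_k,a_k',\alpha_k)$, and pre-activation $k$ by $b_k\cdot\lambda+c_ky+\beta_k\cdot\zeta$. The second derivative of the loss in this direction is
$$
\begin{aligned}
&\mathbb E\Big(\sum_k\big[a_kg(\lambda_k)+g'(\lambda_k)(b_k\cdot\lambda+c_ky)\big]\Big)^2+\gamma\sum_k|a_k'|^2\\
&\qquad+\sum_{i\le n}\Big[\gamma\sum_k\alpha_{ki}^2+\tau_i\,\mathbb E\Big(\sum_k\beta_{ki}\,g'(\lambda_k)\Big)^2-2\tau_im_1\sum_k\alpha_{ki}\beta_{ki}\Big].
\end{aligned}
$$
The first line is positive definite in its variables, by Lemma B.1. In the second line, the expectation is at least $J\sum_k\beta_{ki}^2$. Each bracket is therefore positive definite, because $\tau_im_1^2<\gamma J$. So the critical point is a non-degenerate minimum.

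By the implicit function theorem, this minimum persists for small $\varepsilon>0$. Fix such an $\varepsilon$. Add to $x$ a very small independent, bounded, symmetric vector with generic covariance, and then very weak isotropic Gaussian noise. The resulting law has the form (2) and simple spectrum, so it is admissible.

These additions change the loss arbitrarily little in $C^2$ on compact sets, so the minimum persists again. It attracts an open set of weights under the gradient flow. By taking the successive perturbations small, its reconstruction can be made arbitrarily close in $L^2$ to $(y,0,0)$, which has variance $K\gamma$.

### B.3 Proof of Theorem 3

(a) Under the truncated rule, the first neuron follows the gradient flow of a network of width one. Apply Section B.2 with one neuron, $n=K$, and all $\tau_i\in(\gamma,\rho_*)$. The leading $K$ eigenvectors then span nearly the $\zeta$-subspace, while $u$ is nearly the $y$-axis. In particular, $u^\top\Omega u$ is close to $\gamma$, and $\rho_K$ is close to $\min_i\tau_i>\gamma$.

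The full reconstruction lies in a subspace of dimension at most $K$ that contains $v_1$. Hence
$$
\liminf\mathsf{pmse}\ge\operatorname{tr}\Omega-u^\top\Omega u-\sum_{i<K}\rho_i=\mathsf{pmse}^*+\rho_K-u^\top\Omega u>\mathsf{pmse}^* .
$$
If $\inf g'=0$, choose $\nu$ so that all $\tau_i$ can exceed $2\gamma/\delta$.

(b) Apply Section B.2 with $K$ neurons and $n=1$. The error at the minimum is close to $\tau_1$. The inputs are arbitrarily close to the $(y,\zeta_1)$-plane and $K\ge2$, so $\mathsf{pmse}^*$ is arbitrarily small.

(c) Take $n=K$, and choose $\nu$ so that all $\tau_i$ can exceed $2\gamma/\delta$. The explained variance is close to $K\gamma$, whereas $\rho_1+\dots+\rho_K\ge\sum_i\tau_i>2K\gamma/\delta$. ∎

## C Fixed points of ReLU autoencoders

We prove Proposition 4 by induction on $k$. The target of neuron $k$ is $\Pi x$, where $\Pi$ projects off the eigenvectors $u_1,\dots,u_{k-1}$. Put $\lambda=w\cdot x+b$. Since $f$ is not constant, $v\ne0$ and $\mathbb P(\lambda>0)>0$.

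Let $u=v/|v|$ and $\Delta=\Pi x-f$. Then
$$
r:=u\cdot\Delta=\alpha(x)+|v|\min(\lambda,0),\qquad \alpha(x)=u\cdot(\Pi x-c)-|v|\lambda .
$$
Stationarity in $(w,b)$ says that $r\,\mathbf 1_{\lambda>0}$ is orthogonal to every affine function. Testing it against $\alpha$ gives $\mathbb E[\alpha^2\mathbf 1_{\lambda>0}]=0$. Since the inputs have a density, $\alpha\equiv0$.

Stationarity in $c$ gives $\mathbb E\Delta=0$. Hence $\mathbb E\min(\lambda,0)=0$, so $\lambda\ge0$ and $r=0$ almost surely. Now $f$ is centred and takes values on a line parallel to $u$, so $f=(u\cdot\Pi x)\,u$.

Stationarity in $v$ gives $(I-uu^\top)\Pi\Omega\Pi u=0$. The corresponding eigenvalue is $\|f\|_2^2>0$. Thus $u$ is an eigenvector of $\Omega$ in the range of $\Pi$.

Finally, suppose that the range of $\Pi$ contains an eigenvector with a larger eigenvalue. Increase $b$ by an arbitrarily small amount, keeping $c=-bv$. This leaves $f$ unchanged and makes $\lambda$ strictly positive on the compact support. A small joint rotation of $v$ and $w$ towards that eigenvector, again with $c=-bv$, now lowers the loss. So the neuron was not at a local minimum. ∎
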